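# Self-Play of the Exploration-Exploitation Experts Method in the Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The exploration-exploitation experts method of de Farias and Megiddo learns to cooperate with Tit-for-Tat in the repeated Prisoner's Dilemma. We ask how much of this survives when the opponent runs the same method. Each player has two experts, "always cooperate" and "always defect," and both players use the same parameters.

Let the phases have constant length, and let the exploration probability in phase $i$ be $\kappa i^{-\alpha}$ with $0<\alpha<1$, or $\kappa(\log i)^{\gamma-1}/i$ with $\gamma\ge1$. We prove that, almost surely, the lower limit of each player's average reward is the payoff of mutual defection. Whether cooperation can keep returning depends on a cross-ratio $\chi>1$ of the four payoffs. Defection prevails almost surely in the first family of schemes, and in the second if $2^\gamma>1+\chi$. If $2^\gamma<1+\chi$, which covers the scheme $1/i$ in every Prisoner's Dilemma, then with positive probability the play swings forever between almost complete cooperation and almost complete defection.

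For linearly increasing phases and exploration probabilities $\kappa/i$, we prove a weaker statement: almost surely, the frequency of mutual cooperation does not tend to one.

**Keywords:** Experts algorithms, reactive environments, self-play, Prisoner's Dilemma, exploration-exploitation tradeoffs.

## 1. Introduction

Two sellers in one market may both leave their prices to the same learning algorithm. Each then becomes the other's environment. This environment reacts to past actions, and it remembers them for as long as the algorithm does.

De Farias and Megiddo (2006) designed their exploration-exploitation experts method (EEE) for reactive environments. The method judges an expert by the rewards obtained while that expert was actually followed. Their main illustration is the repeated Prisoner's Dilemma: against Tit-for-Tat, EEE earns the reward of cooperation, whereas regret minimization defects. Tit-for-Tat, however, forgets after one stage. For an arbitrary opponent, their bounds promise only what "always defect" can secure. One might hope that the promise can be raised when the opponent is another copy of the method.

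Earlier work does not settle this. Loftin and Oliehoek (2022) show that every learner fails against some adaptive partner, but their partner is built to defeat that learner. Poland and Hutter (2005) study self-play of related learners experimentally. Hansen et al. (2021) show that independent bandit algorithms can cooperate because their experiments become correlated. Banchio and Mantegazza (2022) explain a related effect for Q-learning through a continuous-time approximation.

The closest work is that of Douglas et al. (2024), who study learners based on sample averages in the Prisoner's Dilemma. They obtain cooperation for symmetric deterministic learners and defection under constant-rate exploration, and they examine decaying exploration by simulation. Like them, we describe the play by its four outcome counts. EEE's asymptotic guarantees require exploration that vanishes but never stops, and we know of no earlier almost-sure description of self-play in that regime.

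We give such a description for phases of constant length and two families of exploration schemes. The guarantee cannot be raised: every era of cooperation ends in a collapse long enough to erase its contribution to the average reward. Yet the play need not converge. We locate the exploration rate below which cooperation can be rebuilt infinitely often. This threshold separates the two decreasing schemes, $1/i$ and $i^{-\alpha}$, analyzed by de Farias and Megiddo.

All results concern the two constant experts and players with equal parameters. We do not settle the scheme exactly at the threshold, and our result for linearly increasing phases is weaker.

Section 2 describes the process. Section 3 gives the performance bounds, and Section 4 compares exploration schemes. Section 5 treats linearly increasing phases. Proofs are in the appendices.

## 2. The Method in Self-Play

A player receives $R$ if both cooperate, $P$ if both defect, $T$ for defecting alone, and $S$ for cooperating alone. We assume only that $T>R>P>S$. Write

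$$\rho=R-P,\qquad g=T-R,\qquad s=P-S,\qquad k=T-S,$$

$$\chi=\frac{(T-P)(R-S)}{(T-R)(P-S)}=1+\frac{\rho k}{gs}.$$

Each player has the experts $C$ (always cooperate) and $D$ (always defect), and records their average rewards $M_C$ and $M_D$. In phase $i$, with probability $p_i$, the player picks an expert uniformly. Otherwise it picks an expert with the larger average, breaking ties uniformly. The players randomize independently. The value assigned to an untried expert will not matter.

Equivalently, a player *intends* the expert chosen by the exploitation rule, and *slips* to the other one with probability $q_i=p_i/2$. Let $Q(t)=\sum_{i\le t}q_i$. We assume that $0<p_i\le1$ and that, for some $\kappa>0$ and all large $i$, one of the following holds:

- **(P)** $p_i=\kappa i^{-\alpha}$, with $0<\alpha<1$;
- **(H)** $p_i=\kappa(\log i)^{\gamma-1}/i$, with $\gamma\ge1$.

Until Section 5, all phases have the same length $L$, and time $t$ counts phases. Let $a,b,c,d$ count the outcomes $CC,DC,CD,DD$ so far. For player 1,

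$$M_C-P=\frac{\rho a-sc}{a+c},\qquad M_D-P=\frac{(\rho+g)b}{b+d}.$$

Put $w=\max(b,c)$ and $m=\min(b,c)$. The player who has defected alone $w$ times is the *leader*, and the other is the *follower*. If $b=c$, either labeling may be used. Define

$$u=w-m,\qquad y=\rho d-gw,\qquad \sigma=\rho a-sw,\qquad z=ga-sd.$$

Clearing denominators shows that $M_C-M_D$ has the sign of $F$ for the leader and of $G$ for the follower, where

$$F=ay-m(sd+kw)=d(\rho a-sm)-w(ga+km),\tag{1}$$

$$G=d\sigma-m(ga+kw)=a(\rho d-gm)-w(sd+km).\tag{2}$$

The analysis rests on the identity

$$G-F=uz.\tag{3}$$

We name a step after the count it increases. Its effect is shown below. No entry exceeds $kt$ in absolute value.

| Step | Change in $F$ | Change in $G$ |
|---|---|---|
| $a$ | $y$ | $\rho d-gm$ |
| $d$ | $\rho a-sm$ | $\sigma$ |
| $w$ | $-(ga+km)$ | $-(sd+km)$ |
| $m$ | $-(sd+kw)$ | $-(ga+kw)$ |

A state is *friendly* if $F,G\ge0$, and *hostile* otherwise. A step is *clean* if nobody slips. When $m\ge1$:

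- A clean $a$-step requires a friendly state. An $a$-step from a friendly state makes $F,G>0$.
- A clean $d$-step requires $F,G\le0$.
- A clean $w$-step requires $F\le0\le G$.
- A clean $m$-step requires $u>0$ and $G\le0\le F$, hence $z\le0$.

## 3. Performance Bounds in Self-Play

The expert $D$ secures $P$ from every history. Our first theorem shows that the corresponding guarantee for EEE holds with equality in self-play.

**Theorem 1** *With constant phase length and scheme (P) or (H), almost surely $\limsup d/t=1$, and the lower limit of each player's average reward equals $P$.*

Only two kinds of long-run behavior remain.

**Theorem 2** *Under the same assumptions, almost surely one of the following occurs:*

- ***Defection:*** *$d/t\to1$.*
- ***Oscillation:*** *$\limsup a/t=\limsup d/t=1$.*

*Defection has positive probability.*

Under oscillation, each player's average reward has both $P$ and $R$ as limit points. The eras of cooperation are very long. For $p_i=1/i$, the proof gives infinitely many $t$ such that both players intend $C$ from time $t$ until time $e^{\Omega(t)}$. A finite experiment could therefore suggest, wrongly, that cooperation is permanent.

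## 4. Exploration Schemes

**Theorem 3** *With constant phase length, defection occurs almost surely under (P), and under (H) if $2^\gamma>1+\chi$.*

**Theorem 4** *With constant phase length, oscillation has positive probability under (H) if $2^\gamma<1+\chi$. In particular, this holds for $p_i=1/i$ in every Prisoner's Dilemma.*

**Example 1** For $(T,R,P,S)=(5,3,1,0)$ we have $\chi=6$, so the critical exponent is $\gamma=\log_2 7$. With exploration probabilities $(\log i)/i$, cooperation can return forever. With $(\log i)^2/i$, it almost surely disappears.

Here is an informal account of the threshold. During an era of cooperation, each player defects alone only by exploring, and $M_D$ creeps upward. At some time $t$, the leader comes to prefer $D$. By (3), the leader remains the more eager defector as long as $z>0$, and exploits the follower until $z$ reaches zero. The follower can then absorb about $\sigma/s\approx\chi Q(t)$ further payoffs $S$ before its $M_C$ drops below $P$.

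The exploitation now reverses, and the records become equal again at a time of roughly $t^2$. Meanwhile the follower loses one unit of its reserve at nearly every slip. Under (H), the total loss is about

$$Q(t^2)-Q(t)\approx(2^\gamma-1)Q(t).$$

If some reserve is left, the players try $C$ together and a new era begins.

## 5. Linearly Increasing Phases

In the other variant of EEE, the $j$th phase of an expert lasts $j$ stages. The players' phases then need not be aligned. Here time counts stages.

**Theorem 5** *Suppose both players use linearly increasing phases and $p_i=\kappa/i$ for large $i$. There is $\epsilon>0$, depending only on the payoffs, such that almost surely $\liminf a/t\le1-\epsilon$.*

We do not determine whether this variant almost surely converges to defection.

## Appendix A. Proofs for Constant Phase Lengths

### A.1 Preliminary Analysis

Implied constants may depend on the payoffs, the scheme, and previously fixed parameters. When we condition on a history up to a stopping time $t_0$, "late" means that $t_0$ is sufficiently large. Terms $o(1)$ tend to zero as $t_0\to\infty$, uniformly over the histories and later times considered.

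We use Lévy's zero-one law (Williams, 1991) in this form: almost surely, an event occurs if its conditional probability exceeds a fixed positive number infinitely often.

**Lemma 6** *There is a constant $K_0$ such that, for fixed $\epsilon>0$ and $n_0$, the following hold with probability $1-o(1)$, given the history up to $t_0$.*

*(a) For all $t\ge t_0$, at most $\epsilon(t-t_0)$ steps between $t_0$ and $t$ are unclean.*

*(b) No $n_0$ consecutive steps after $t_0$ include more than $K_0$ unclean steps.*

*(c) For any prescribed kind of unclean step and all $t\ge t_0$, the number of such steps between $t_0$ and $t$ differs from the sum of their conditional probabilities by at most $\epsilon Q(t)$.*

**Proof** Part (a) fails with probability at most $\sum_{n\ge1}2^n(2q_{t_0})^{\epsilon n}$. For (b), choose $K_0$ with $\sum q_i^{K_0+1}<\infty$ and take a union bound.

For (c), use the inequality of Chow (1960): martingale differences $X_i$ satisfy

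$$\Pr\Big(\sup_{t>t_0}\frac{|X_{t_0+1}+\dots+X_t|}{Q(t)}\ge\epsilon\Big)\le\frac1{\epsilon^2}\sum_{i>t_0}\frac{\mathbf E X_i^2}{Q(i)^2}.$$

Here $\mathbf EX_i^2\le2q_i$, so the bound is at most $2/(\epsilon^2Q(t_0))$. □

Consequently, almost surely (b) holds from some time on, and the errors in (c) are $o(Q(t))$.

Each player uses both experts infinitely often, because $\sum q_i=\infty$. After using both, it intends $C$ only if $M_C\ge M_D\ge P$. A clean $w$-step therefore requires $\sigma\ge0$. It follows that almost surely $\sigma\ge-3sQ(t)$ for all large $t$.

Also, eventually $m\ge1$. Otherwise the last bound gives $a+d=\Omega(t)$, so steps with equal intentions have positive lower density. The sum of $q_i$ over these steps diverges, and both unilateral outcomes occur almost surely.

We therefore condition only on histories with $m\ge1$ and $\sigma\ge-3sQ(t_0)$, unless a history is specified explicitly. We discard the exceptional events of Lemma 6. At all subsequent times,

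$$sw\le\rho a+O(Q(t)),\qquad\text{and}\qquad t\le K_1a\ \text{ whenever }sd\le3ga,\tag{4}$$

for a constant $K_1$.

**Lemma 7** *Fix $\delta>0$. Start from a friendly state at a late time $t_0$ with $y\ge\delta t_0$. With probability at least $1/5$, both players intend $C$ until a time $t$ at which $a=(1-o(1))t$ and $Q(t)=\Omega(t_0)$.*

**Proof** The first intentions are $CC$ with probability at least $1/4$. Let $t$ be the time at which the number $N$ of unclean steps since $t_0$ reaches $\lfloor\delta t_0/(2g)\rfloor$.

Until then, as long as the intentions have been $CC$, we have $\rho d-gm\ge y\ge\delta t_0/2$ and $w,d=O(t_0)$. By (1) and (2), after $n$ steps both $F$ and $G$ have increased by at least

$$(n-N)\delta t_0/2-O(t_0N).$$

This is positive by Lemma 6(a), so the intentions remain $CC$. Lemma 6(c) gives $Q(t)=\Omega(t_0)$. Hence $t-a=O(t_0)=o(t)$. □

**Lemma 8** *There are constants $n_0,K_2$ with the following property. Suppose the state at a late time $t\le K_1a$ is friendly and the preceding $n\ge1$ states are hostile. Suppose either that these $n$ steps are clean, or that $n\ge n_0$ and they satisfy Lemma 6(b). Then $u|z|\le K_2t$.*

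**Proof** Choose $n_0>K_0(1+2K_1k/g)$ and $K_2=kn_0$. By keeping only the last steps, assume $n\le n_0$.

If $u|z|>K_2t$, then by (3) one of $F,G$ exceeds $kn_0t$. It was positive in all $n$ preceding states, so the other was negative. Each clean step lowered the negative one by at least $gt/(2K_1)$, and each unclean step raised it by at most $kt$. It is therefore still negative at time $t$, a contradiction. □

### A.2 The Collapse of Cooperation

Let $H=H(a)=\delta_0/q_a$, where $\delta_0>0$ is fixed so that $H\le ga/4$ for large $a$. Since $aq_a$ is eventually nondecreasing, an $a$-step increases $H$ by at most $g/4$. Call a state a *gate* if

$$H\le z\le2H\qquad\text{and}\qquad G\le0.$$

**Lemma 9** *Almost surely, every sufficiently late state with $z>2H$ is followed by a gate, and $z\ge H$ until that gate.*

**Proof** Let $\mathcal B$ be the event that $z\ge H$ from some fixed time on. We first show that $\Pr(\mathcal B)=0$.

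On $\mathcal B$, eventually $F\le G$, $t\le K_1a$, and there are no clean $m$-steps. Thus eventually $m\le3Q(t)$. Friendly states recur, since otherwise $a=O(Q(t))$. States with $F\le0$ also recur. Otherwise the intentions are eventually always $CC$, giving $d=o(Q(t))$, $w\ge(1-o(1))Q(t)$, and hence $y<0$, which contradicts $F>0$.

There are therefore infinitely many times $t_0$ with $-kt_0\le F\le0$. By Lévy's law, it suffices to show that $\mathcal B$ fails with probability $\Omega(1)$ given such a time. The next three steps argue on $\mathcal B$.

*Returns to friendliness have bounded $u$.* At a return covered by Lemma 8, $z\ge H\to\infty$ gives $u=o(t)$, so $w=o(t)$. Also $F\le kt$, so (1) gives $y\le o(t)$ and $d=o(t)$. Thus $z\ge gt/2$, and $u$ is smaller than a fixed integer $U$.

*A hostile state with $u\ge U$ is reached.* Call such a state a *betrayal*. We claim that, with probability $\Omega(1)$, a betrayal with $F\ge-O(t)$ occurs. If $u\ge U$ at $t_0$, this is immediate or follows by breaking a tie.

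Suppose $u<U$, and write $Q=Q(t_0)$. Then $w=O(Q)$. By (1), $F\le0$ gives first $d=O(Q)$ and then $y\le O(Q^2/t_0)$.

Consider the next $n=\lceil1/q_{t_0}\rceil=O(t_0)$ steps, and fix a large integer $J$. With probability $\Omega(1)$, exactly $J$ of them are unclean, each has a single slip, and each slip from equal intentions produces a $w$-step.

On this event $u$ never decreases. A clean $w$-step ends in a hostile state, so at most $U$ such steps occur up to the first betrayal. Thus at most $U+J$ steps up to then have unequal intentions. We discard the event, of probability $o(1)$, that a slip falls on one of them.

Now every $d$-step starts from $F\le0$. It ends with $F\le kt$ and $y\le\rho+O(Q^2/t_0)$, and no other step raises $y$. In total, the $a$-steps add at most

$$n\big(\rho+O(Q^2/t_0)\big)=O(t_0)$$

to $F$, with a constant independent of $J$.

If no betrayal occurs, then after the $U$th slip all states have $F\ge0$ and $G>0$, so there are no more $d$-steps. Each of the remaining $J-U$ slips lowers $F$ by at least $ga=\Omega(t_0)$. This is impossible for large $J$. At the first betrayal only $O(1)$ steps have lowered $F$, which proves the claim.

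*A betrayal cannot end.* Apply Lemma 6(a), with small $\epsilon$, from the betrayal. Suppose the next friendly state comes $n$ steps later. At most $\epsilon n$ of these are $a$- or $m$-steps. Since $t\le K_1a$, all times in this interval are comparable.

Each $d$-step raises $F$ by $\Omega(t)$, other steps lower it by at most $kt$, and its total increase is $O(t)$. Hence $\Omega(n)-O(1)$ steps are not $d$-steps. If $n\ge1/\epsilon$, the $w$-steps outnumber the $m$-steps. If $n<1/\epsilon$, all steps are clean. In either case Lemma 8 applies and $u\ge U$ at the return, a contradiction. This proves $\Pr(\mathcal B)=0$.

*Every late descent contains a gate.* Consider a descent of $n$ steps from $z>2H$ to $z<H$, with $H\le z\le2H$ in all intermediate states. Its increments satisfy

$$s\,\Delta d\ge H_{\rm start}+\tfrac g2\,\Delta a.$$

Thus $n\to\infty$, and Lemma 6(b) shows that $o(n)$ steps are unclean.

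Suppose $G>0$ in all intermediate states. Then $\Delta d$, $\Delta a$ and $H$ are all $o(n)$. By (4), the times involved are comparable. All but $o(n)$ steps are clean $w$-steps. At the first of these, $G\le uz=o(nt)$, and each lowers $G$ by at least $sd=\Omega(t)$. The other steps add only $o(nt)$. Hence $G$ becomes negative before the descent ends, a contradiction. □

**Lemma 10** *There is $\theta>0$ such that the following hold from a gate at a late time $t_0$.*

*(i) For every $\Lambda$ there is $\delta>0$ such that, if $m\le\delta a$, then with probability at least $\theta$ some later state has $t\ge\Lambda a$.*

*(ii) Under the assumptions of Theorem 3, there is $\epsilon_1>0$ such that, if $m\le(1+\epsilon_1)Q(t_0)$, then with probability at least $\theta$ no later state is friendly.*

**Proof** Let $m_0$ be the initial value of $m$. In both parts we may assume $m_0\le\delta a$, with $\delta$ small. At a gate $sd\ge ga/2$, so (2) gives $\sigma\le K_3m_0$ for a constant $K_3$. Hence $su\ge\frac23\rho a$.

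*Crossing $z=0$.* Near $z=0$ the two players could switch to $C$ at the same moment. A few slips will exclude this. Keeping $a$ fixed, write

$$G=(ga+km)\big(W(m)-w\big)-\frac{z\sigma}{s},\qquad W(x)=\frac{ga(\rho a/s-x)}{ga+kx}.\tag{5}$$

Then $W'(x)=-\chi(1+kx/(ga))^{-2}$. Put $\eta=3K_3m_0/(ga)$. We claim that, for some $j$ bounded by a constant, $W(m_0+j)$ is farther than $\eta$ from every integer.

If $\chi$ is not an integer, then $W(m_0+1)-W(m_0)=-\chi+O(\delta)$, so $j=0$ or $j=1$ works. If $\chi$ is an integer, then $W(m_0+J)-W(m_0)+\chi J$ lies between constant multiples of $Jm_0/a$ and $J(m_0+J)/a$. Taking $J$ large and then $\delta$ small puts it in $(2\eta,1/2)$, so $j=0$ or $j=J$ works.

Fix $K_4>\max(2s,\,4sK_1K_2/\rho)$, and let $t_1$ be the first subsequent time with $z\le-K_4$. Consider the event that the leader slips exactly $j$ times among the first $\lfloor H/(2s)\rfloor$ steps with intentions $DD$, and that there are no other slips before $t_1$.

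On this event, as long as the states are hostile, $a$ is constant and $\sigma\le K_3m_0$. Only $d$-steps can raise $G$, and they start from $G\le0$. Thus $G\le K_3m_0$. We check hostility in three ranges.

- If $z>2s$, then $F=G-uz<0$. A $w$-step makes $G$ negative, so at least every other step has intentions $DD$. This range takes $O(H)$ steps.
- Suppose $|z|\le2s$. While $m=m_0+j$, the inequality $G\ge0$ would give $\sigma\ge0$ and, by (5), $|W(m)-w|\le\eta$. Hence $G<0$. After a further $m$-step, $G\le-ga$, which the remaining $d$-steps in this range cannot repair.
- A $d$-step from $z<-s$ starts with $G=F+uz\le-us$ and leaves $G$ negative. An $m$-step lowers $G$. Thus $G<0$ until $t_1$.

In the last two ranges, runs of $m$-steps have bounded length: each starts with $F\le kt$, and each of its steps needs $F\ge0$ and lowers $F$ by $\Omega(t)$. These ranges therefore take $O(1)$ steps, and $u=\Omega(a)$ throughout.

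Since $Hq_{t_0}=\Theta(1)$, the prescribed event has probability $\Omega(1)$. At $t_1$ we have $m=m_0+O(1)$, $sd\ge ga$ and $G<0$. If $\sigma\ge0$, then (2) gives $\sigma\le sm(1+kw/(ga))\le s\chi m$. In all cases,

$$\sigma(t_1)\le s\chi m_0+O(1).\tag{6}$$

*Moving away from $z=0$.* Let $t_2$ be the first later time at which a clean $d$-step is taken from a state with $sd\ge2ga$. Up to $t_2$ or the first friendly state, (4) gives $t=O(t_0)$, $sd\le3ga$ and $a=(1+o(1))a(t_0)$.

A clean $m$-step requires $F\ge0$, hence $\rho a-sm\ge gaw/d\ge sw/3$. Since $sw=(1+O(\delta)+o(1))\rho a$, we retain $su\ge\rho a/4$.

While $z<0$ and the state is hostile, clean steps are $d$- or $m$-steps. A clean $m$-step needs $F\ge0$ and lowers $F$ by $\Omega(t)$, whereas $F(t_1)\le kt_1$ and other steps raise $F$ by at most $kt$. By Lemma 6(a), the first $n$ steps therefore include $\Omega(n)-O(1)$ clean $d$-steps and at most $\epsilon n$ $a$-steps. For small $\epsilon$, this keeps $z\le-K_4$.

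Lemma 8 now excludes a friendly state before or at $t_2$. At $t_2$, the conditions $F\le0$ and $sd\ge2ga$, together with (1) and (4), give $m=\Omega(t_0)$.

*The follower's reserve.* Let player 2 be the follower at $t_1$, and put $\sigma_2=\rho a-sb$. This player intends $D$ from $t_1$ to $t_2$. Afterwards its preference for $C$ has the sign of

$$d\sigma_2-c(ga+kb),\qquad\text{where}\quad c(ga+kb)=\Omega(t_0^2).$$

It keeps intending $D$ as long as $t\sigma_2$ is below a fixed small multiple of $t_0^2$.

During that time $\sigma_2$ changes only through its slips, so $\sigma_2\le s\chi m_0+O(Q(t))$. For sufficiently small $\delta$, the player intends $D$ until time $2\Lambda t_0$, and $a$ grows by only $o(t_0)$. This proves (i).

For (ii), each slip lowers $\sigma_2$ by $s$, unless player 1 also cooperates, in which case it raises $\sigma_2$ by $\rho$. Player 1 intends $C$ only $O(t_0+Q(t))$ times, because each clean step of this kind raises $c$ and requires $sc\le\rho a$. By Lemma 6(c), simultaneous cooperation occurs $O(t_0q_{t_0})+o(Q(t))$ times. Using (6),

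$$\sigma_2(t)/s\le(1+\chi+\chi\epsilon_1)Q(t_0)+O(t_0q_{t_0})-(1-o(1))Q(t).$$

Under (H), we have $t_0q_{t_0}=o(Q(t_0))$. Choose $\nu<2$ and $\epsilon_1$ with $\nu^\gamma>1+\chi+\chi\epsilon_1$. Under (P), choose $1<\nu<1+\alpha$ and $\epsilon_1=1$.

In both cases $\sigma_2<0$ for $t\ge t_0^\nu$, while $t\sigma_2\le O(t_0^\nu Q(t_0))=o(t_0^2)$ before then. Player 2 therefore intends $D$ forever. □

### A.3 Proofs of Theorems 1–3

**Proof of Theorem 1** Fix $\epsilon>0$, and consider the event that $a\ge\epsilon t$ from a fixed time on. On this event friendly states recur. Take a small $\delta$ as in Lemma 10(i), with $\Lambda=2/\epsilon$.

We claim that each late friendly state leads, with probability $\Omega(1)$, to a state with $z>2H$ and $m\le\delta a/2$. Let its time be $t_0$, and fix a small $\delta_1>0$. If $y\ge\delta_1t_0$, apply Lemma 7.

Otherwise (1) gives $km^2\le ay\le\delta_1t_0^2$, so $m\le\delta a/4$. With probability at least $1/4$, the intentions are $CC$. While $z\le0$, we have $G\le F$, and an $a$-step raises $G$ by $\rho d-gm=\Omega(t_0)$. By Lemma 6(a), the intentions stay $CC$ for the $O(t_0)$ steps needed to make $z>0$. A further $O(H)$ clean steps give $z>2H$, and they occur with probability $\Omega(1)$. This proves the claim.

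By Lévy's law and Lemma 9, there are infinitely many gates with $m\le\delta a$. Here we use that only unclean steps raise $m$ while $z>0$. Lemma 10(i) and Lévy's law now contradict $a\ge\epsilon t$.

Thus $\liminf a/t=0$, and (4) gives $\limsup d/t=1$. Each average reward is at least $P+\sigma/t\ge P-o(1)$, so its lower limit is $P$. □

**Proof of Theorem 2** If there are finitely many friendly states, then $a=O(Q(t))$, and (4) gives defection.

Suppose there are infinitely many, and fix a small $\epsilon>0$. By Theorem 1, $a\le\epsilon t$ infinitely often. Until the next friendly state, only unclean steps raise $a$. There are therefore infinitely many friendly states with

$$a\le2\epsilon t,\qquad m=O(\epsilon t),\qquad y\ge\rho t/2.\tag{7}$$

Lemma 7 and Lévy's law give $\limsup a/t=1$.

Finally, every finite history has positive probability. Start at a large even time $n$ with $b=c=n/2$. While both players intend $D$, Lemma 6(c) gives $a=o(Q(t))$ and $m\ge n/2+Q(t)-Q(n)-o(Q(t))$. Both values of $M_C$ therefore stay below $P$, and defection follows. □

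**Proof of Theorem 3** Suppose friendly states recur, and apply Lemma 7 at the states (7). Infinitely often we reach a time $t$ with $z>2H$ at which the total number of past clean $m$-steps is $O(\epsilon Q(t))$. The implied constant does not depend on $\epsilon$.

There are no further clean $m$-steps before the gate supplied by Lemma 9. An unclean $m$-step has conditional probability at most $q_i$. For small $\epsilon$, infinitely many gates therefore satisfy $m\le(1+\epsilon_1)Q(t)$. Lemma 10(ii) and Lévy's law contradict the recurrence of friendly states. □

### A.4 Proof of Theorem 4

Assume (H). Condition on a history of large length $n$ with $b=c=\lceil Q(n)\rceil$, $d=1$, and all other outcomes $CC$. Terms $o(1)$ now refer to $n\to\infty$.

**Lemma 11** *With probability $1-o(1)$, we have $m(t)\ge(1-o(1))Q(t)$ for all $t\ge n$.*

**Proof** Fix $\epsilon\in(0,1/2)$, and suppose $t$ is the first time with $m(t)<(1-\epsilon)Q(t)$. From equal intentions, each unilateral outcome has probability $q_i(1-q_i)$. Lemma 6(c) gives

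$$m(t)\ge Q(t)-Z-o(Q(t)),$$

where $Z$ is the sum of $q_i$ over steps between $n$ and $t$ with unequal intentions. We show that $Z\le\epsilon Q(t)/2$.

Fix a small $\eta>0$. Steps before $t^\eta$ contribute $O(\eta)Q(t)$. At the remaining times $i<t$, we have $m(i)=\Theta(Q(t))$ and $Q(t)=o(i)$. Call such a time *heavy* if $w(i)\ge\eta i$.

By a time $i$ that is not heavy, at most $3\eta i$ steps since $n$ have had unequal intentions. Summing over dyadic intervals, steps from these times contribute $O(\eta)Q(t)$, with a constant independent of $\eta$.

Now let $i$ be heavy. The leader remains the leader until $t$, because $w(i)>Q(t)\ge m(t)$. By (4), it has used each expert $\Omega(i)$ times. For this player, put

$$V=R-\min(M_C,M_D).$$

A step on which the player does not slip cannot decrease $V$, since it leaves a smallest average unchanged. A slip changes $V$ by $O(1/i)$. At time $i$,

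$$V\ge R-M_C=\frac{(\rho+s)m}{a+m}=\Omega(Q(t)/i).$$

Thus $V=\Omega(Q(t)/i)$ throughout a period that lasts until $t$ or until $\Omega(Q(t))$ further slips have occurred.

Whenever the leader intends $D$ in this period, $V=(\rho+s)m/(a+m)$. This forces $a=O(i)$, and hence $w=O(i)$. The period therefore contains only $O(i)$ steps with unequal intentions. Their contribution is $O(iq_i)=o(Q(t))$.

There are $O(Q(t))$ slips in all, so $O(1)$ such periods cover the heavy times. Hence $Z\le(O(\eta)+o(1))Q(t)$, as required. □

**Proof of Theorem 4** Divide the steps taken from friendly states into *attempts*. An attempt starts at a friendly state, continues through consecutive $a$-steps, and ends with the first step of another kind. If it contains an $a$-step, only a slip can end it.

An attempt starting at time $i$ is *long* if it contains at least $\sqrt i$ $a$-steps. Its conditional probability of being long is at least $1/5$. The number of short attempts between the $j$th and $(j+1)$th long ones thus has a geometric tail. With probability at least $3/4$, this number is $O(1+\sqrt j)$ for all $j\ge0$. Only $O(Q(t))$ long attempts start by time $t$. We may therefore assume that

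$$\text{any sequence of consecutive short attempts up to time }t\text{ has length }o(Q(t)).\tag{8}$$

We prove that $a(t)^2>t$ for all $t\ge n$. Then friendly states recur, and the proof of Theorem 2 gives oscillation.

Suppose otherwise. The first violation occurs at a time $A^2$ with $a=A$. Fix $t\in[A^2/2,A^2]$, so that $a(t)\ge A/\sqrt2$. Put $B=Q(A)^2$. We shall show that $\sigma(t)=\Omega(Q(A))$.

At some time up to $t$, we have both $a\ge A/2$ and $\sigma\ge B$. If $a(n)\ge A/2$, time $n$ qualifies. Otherwise, $\Omega(A)$ clean $a$-steps occur after $a$ reaches $A/2$, spread over $O(Q(A))$ attempts. One attempt then raises $\sigma$ from a nonnegative value by $\Omega(A/Q(A))$.

Let $t_0\le t$ be the last time with $\sigma\ge B$. Fix $0<\epsilon<1+\chi-2^\gamma$, and let $t_1\in[t_0,t]$ be the last time with $\sigma\ge(\chi-\epsilon)sQ(A)$.

Between $t_0$ and $t$ we have $sw=(1+o(1))\rho a$, unless $t_0=t$, when there is nothing to prove. If a state there has $z\ge0$ and $G\ge0$, then (2) and Lemma 11 give

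$$\sigma\ge sm\Big(1+\frac{kw}{ga}\Big)\ge(\chi-o(1))sQ(A).$$

No state in $(t_1,t]$ is therefore of this kind.

Only $w$-steps lower $\sigma$, by $s$ each. We count two kinds of $w$-steps from states in $(t_1,t)$.

*The cooperating player intended $C$.* Then $G\ge0$, so $z<0$ and $F\ge G$. The step ends an attempt. All these attempts, except possibly the first, are short, because $\sigma$ stays below $B$. By (8), there are $o(Q(A))$ such steps.

*The cooperating player slipped.* This has conditional probability at most $q_i$ when $u>0$, and at most $2q_i$ when $u=0$.

A state with $u=0$ in this interval has $sm\ge\rho a-B=\Omega(A)$. At the last clean $m$-step before it, we had $m=\Omega(A)$, $\rho a-sm\le2B$ and $F\ge0$. By (1), at that step

$$d\ge km^2/(2B)=\Omega(A^2/B).$$

The sum of $q_i$ between times $\Omega(A^2/B)$ and $A^2$ is $o(Q(A))$. By Lemma 6(c), the number of steps of the second kind is at most

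$$Q(A^2)-Q(A/2)+o(Q(A))=(2^\gamma-1+o(1))Q(A).$$

Combining the two counts,

$$\sigma(t)\ge s\big(1+\chi-2^\gamma-\epsilon-o(1)\big)Q(A)=\Omega(Q(A)).$$

Throughout $[A^2/2,A^2]$, we consequently have $w=O(A)$ and $d\ge A^2/3$. Hence $G=d\sigma-O(A^2)>0$, and $z<0$ gives $F\ge G$. Every clean step in this interval is an $a$-step, which contradicts $a(A^2)=A$. □

## Appendix B. Proof for Linearly Increasing Phases

**Proof of Theorem 5** Count outcomes by stages. Equations (1)–(3) still determine a player's intention at the start of each phase. Call a phase *greedy* if the player did not slip.

Fix a small $\epsilon>0$, and let $\mathcal B$ be the event that $a\ge(1-\epsilon)t$ from a fixed time on. We argue on $\mathcal B$, where $z\ge ga/2$. The length $\ell$ of the longest $D$-phase begun so far satisfies $\ell^2=O(w+d+1)=O(\epsilon t)$.

Each player begins $\Theta(\sqrt t)$ phases by time $t$, and also between $t$ and $2t$. Almost surely there are $O(\log t)$ slips by time $t$. Any prescribed bounded numbers of slips in a window from $t$ to a fixed multiple of $t$ have probability $\Omega(1)$.

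During a $D$-phase, a player's total number of $C$-stages is a triangular number. The two totals are $a+m$ and $a+w$. At a $d$-step, therefore, either $u\ge\sqrt a$ or $u=0$. In the latter case the two players' phases coincide and have the same index.

Call a step a *trigger* if it is either a $w$-step ending with $F<0$, or a $d$-step with $u\ge\sqrt a$ during a greedy phase of the follower.

Suppose a trigger occurs at time $t$ and there are no further slips before $2t$. After a trigger of the first kind, the leader defects at least until the follower's current $C$-phase ends. Both totals are then triangular, so $u\ge\sqrt a$. For either kind, during any greedy $D$-phase of the follower from then on,

$$F=G-uz\le\rho a\ell-\tfrac12ga^{3/2}<0.$$

The remaining steps are $w$-steps and lower $F$. The leader thus defects until $2t$, contradicting $\mathcal B$. By Lévy's law, there are almost surely only finitely many triggers on $\mathcal B$.

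Consider the first $w$-step in a late greedy $D$-phase. It is not a trigger, so a $d$-step preceded it in that phase. The opponent's $D$-phase ended first, so at that $d$-step $u\ge\sqrt a$ and the opponent was the follower. Since that step was not a trigger either, the opponent had slipped. Each slip therefore accounts for $O(\ell)$ $w$-steps, and $w=O(\ell\log t)$.

A greedy $D$-phase begins only when $F\le0$, which by (1) gives $d=O(w)$. Hence $w+d=O(\ell\log t)$. Together with $\ell^2=O(w+d+1)$, this yields $w+d=O(\log^2t)$. All late $d$-steps thus lie in coinciding phases.

If $d$ were bounded, then $w\to\infty$ and $y\to-\infty$, so every late $w$-step would be a trigger. Hence $d\to\infty$. Since $\sum q_i^2<\infty$, only finitely many coinciding phases involve two slips. There are therefore infinitely many joint $D$-phases beginning with $F=G\le0$ and $m\ge1$. By (1), each ends with $y\le\rho\ell+o(1)$.

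Start at the end of such a phase, at time $t$, and fix an integer $J>\rho/g+1$. With probability $\Omega(1)$, the only slips before $5t$ are $J$ slips of player 1, in nonadjacent phases beginning between $2t$ and $4t$.

On this event, unless a trigger occurs, the players finish their joint $D$-phases and begin cooperating with $F\ge0$ and $y\le\rho\ell+o(1)$. Player 2 then keeps cooperating, while each slip of player 1 lowers $y$ by at least $g\ell$. After $J$ slips we have $y<0$, so a trigger has occurred.

Lévy's law now gives infinitely many triggers, a contradiction. Hence $\Pr(\mathcal B)=0$. □
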